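\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\oC}{\overline{C}}
\newcommand{\jb}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}}
\title{Higher order ODE solution classes: a converse to the factorial bounds, and the curse of smoothness in forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for fitting ODE solutions usually replace the class of solutions by an ambient class of smooth functions. We ask how much this replacement gives away. Consider scalar nonautonomous equations $y^{(m)}=f(x,y,\dots,y^{(m-1)})$ whose state stays in a fixed box. If one constant bounds all partial derivatives of $f$, the solutions lie in a ``factorial class'', defined by $|y^{(k)}|\le Bk!\,r^{-k}$ for all $k$. We prove that: (1) on $[0,1]$, the solution class also \emph{contains} a translate of a factorial class, with other constants, if and only if $m\ge2$; (2) on the whole line, it does so when $m\ge6$. Now suppose that $\beta+1$ derivatives of $f$ are bounded, that $y$ is observed with Gaussian noise at $n$ equally spaced points of $[0,1]$, and that $\Lambda=\min\{\beta,\log n\}$ is large. Then: (3) for $m\ge6$, the largest time at which $y$ can be forecast with a small fixed minimax error has order $\log\Lambda$, compared with at least $\Lambda/\log\Lambda$ for the standard smooth class; (4) for $1\le m\le5$, its order lies between $\log\Lambda$ and $(\log\Lambda)^2$.
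\end{abstract}

\section{Introduction}

A common way to recover the solution of an ordinary differential equation (ODE) from data is to fit polynomials, splines or kernel functions. The equation then enters only through the smoothness that it guarantees. Zhu and Mirzaei \cite{ZM} quantify this guarantee for the first order case of
\begin{equation}
y^{(m)}(x)=f\big(x,y(x),y'(x),\dots,y^{(m-1)}(x)\big).\label{ode}
\end{equation}
If the partial derivatives of $f$ are bounded by $1$, their Lemma 3.2 gives $|y^{(k+1)}|\le2^kk!$, and their Lemma 3.1 exhibits a solution whose derivatives do grow factorially. They call this a curse of smoothness. They then bound covering numbers and least squares errors by passing to the class of \emph{all} functions that obey the factorial bounds. They leave aside the extension of this analysis to higher order equations.

One solution with large derivatives says little about the size of the solution class. The lower bound in \cite[Lemma 3.3]{ZM} comes from $y'=f(x)$, where there is no factorial growth at all. Zhu \cite{Zhu} later found sharp regression rates for the standard smooth classes and for nonstandard classes motivated by \cite{ZM}. A lower bound for an ambient class, however, need not hold for the solutions inside it. This leads to our first question.
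\begin{itemize}
\item \textbf{\textit{(Question 1)}} \textit{Does solving (\ref{ode}) with an unknown, very smooth $f$ tell us substantially more about $y$ than the factorial bounds do?}
\end{itemize}
Suppose that all partial derivatives of $f$ are bounded by a given $\rho>0$, for example $\rho=1$, and that the state stays in a given box. The answer depends on the order.
\begin{itemize}
\item \textbf{\textit{(Theorem 2.1)}} \textit{For $m\ge2$ there are a function $y_*$ and constants $\epsilon,r>0$ such that $y_*+h$ solves such an equation on $[0,1]$ for every $h$ with $|h^{(k)}|\le\epsilon k!\,r^{-k}$, $k\ge0$. For $m=1$ this is false for every choice of $y_*,\epsilon,r$.}
\item \textbf{\textit{(Theorem 2.2)}} \textit{For $m\ge6$ the positive statement holds on the whole real line.}
\end{itemize}
In these cases the solution class lies between a translate of one factorial class and another factorial class. Every lower bound for the smaller class, on covering numbers or on minimax risks under additive noise, passes to the solutions.

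The consequences are most visible when the goal is prediction, one of the motivations given in \cite{ZM}. Suppose we observe
\begin{equation}
Z_i=y(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\qquad\varepsilon_i\overset{i.i.d.}{\sim}\mathcal N(0,1).\label{model}
\end{equation}
\begin{itemize}
\item \textbf{\textit{(Question 2)}} \textit{If $f$ is unknown and has $\beta+1$ bounded derivatives, how far beyond $[0,1]$ can $y$ be forecast with a small fixed mean squared error?}
\end{itemize}
Write $\Lambda=\min\{\beta,\log n\}$ and let $\Lambda$ be large. If the derivative bounds applied to $y$ itself, one could forecast at least to a time of order $\Lambda/\log\Lambda$. When they apply to $f$, the horizon is exponentially shorter.
\begin{itemize}
\item \textbf{\textit{(Theorem 3.1, Corollary 3.1)}} \textit{The minimax horizon has order $\log\Lambda$ for $m\ge6$. For $1\le m\le5$ its order lies between $\log\Lambda$ and $(\log\Lambda)^2$; the upper bound comes from an explicit example (\textbf{Theorem 2.3}).}
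\end{itemize}
Thus, for $m\ge6$, forecasting to time $T$ takes exponentially many derivatives and doubly exponentially many observations. Even for $y'=f(x,y)$ with all derivatives of $f$ bounded by $1$, no method sees further than a constant times $(\log\log n)^2$.

Several lines of earlier work are related. Sch\"otz \cite{Sch} and Sch\"otz and Siebel \cite{SS} study minimax estimation of the vector field, and Pan and B\"olcskei \cite{PB} study identifiability and metric entropy for classes of equations. Our target is the solution, at times when it is not observed. Extrapolation from noisy values is studied by Landau \cite{Lan} for band-limited functions and by Demanet and Townsend \cite{DT} for analytic functions. Trefethen \cite{Tre} quantifies the exponential loss of digits along a strip of analyticity, and remarks that this model is often too pessimistic in applications. That loss is the mechanism behind our forecasting rate. Our contribution is to show that ODE solution classes really suffer it. The universal equations of Rubel \cite{Rub} and of Bournez and Pouly \cite{BP} have solutions that \emph{approximate} arbitrary continuous functions. Here the equation varies, the representation is exact, and both the state and all derivatives of $f$ obey prescribed bounds. We know of no earlier converse of this kind.

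Our proofs choose $y_*$ so that its state tends to infinity along a whole curve in the complex plane. The graph of the state is then a closed complex curve, and we extend $y^{(m)}$ from this curve to a slowly growing entire function $f$. Extension by H\"ormander's $\bar\partial$ estimate \cite{Hor} with a singular weight is a standard method; see \cite{BT,Dem} for results of this type. So is the use of gap series to make two functions jointly large \cite{RU}. The main work is to arrange that $f$ has only exponential type in $x$, uniformly along the line.

\section{A converse to the factorial bounds}

\textbf{General notation.} Fix an integer $m\ge1$ and arbitrary constants $\rho,\oC>0$. Let $Q=[-\oC,\oC]^m$ and $Jy=(y,y',\dots,y^{(m-1)})$. The letters $c,C$ denote positive constants that depend only on $m,\rho,\oC$ and may change between occurrences. The symbols $\precsim,\succsim,\asymp$ hide such constants. In particular, nothing hidden depends on $n$, $\beta$ or the time horizon. We write $D^p$ for a partial derivative of total order $[p]$, and $\jb v=(1+|v|^2)^{1/2}$.

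\hd{Definition} (solution classes). Let $I$ be an interval and $\beta\in\{0,1,\dots,\infty\}$. The class $\cF_\beta(I)$ consists of the real functions on $I\times Q$ whose partial derivatives of orders $0,\dots,\beta+1$ are continuous and bounded by $\rho$. The class $\cY_\beta(I)$ consists of the functions $y$ on $I$ that satisfy $Jy\in Q$ and (\ref{ode}) for some $f\in\cF_\beta(I)$.

\medskip
This follows \cite{ZM}, except that we bound the top derivatives instead of imposing a Lipschitz condition, and we confine the state directly instead of through the initial value.

\hd{Definition} (factorial classes). For $B,r>0$, let
\[
\cA(I;B,r)=\big\{h\in C^\infty(I;\R):\ |h^{(k)}(x)|\le Bk!\,r^{-k}\text{ for all }x\in I,\ k\ge0\big\}.
\]
A member of this class extends holomorphically to the $r/2$-neighborhood of $I$, where it is bounded by $2B$. Conversely, the class contains every function that is real on $I$ and is holomorphic and bounded by $B$ on the $r$-neighborhood.

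The factorial bound holds for every order $m$, by Cauchy's existence theorem.

\hd{Lemma 2.1.} \textit{For every interval $I$, $\cY_\infty(I)\subseteq\cA(I;C,c)$.}

\medskip
The next two theorems reverse this inclusion.

\hd{Theorem 2.1} (the unit interval).

\textit{(i) If $m\ge2$, there are a function $y_*$ and constants $\epsilon,r>0$ such that}
\begin{equation}
y_*+\cA([0,1];\epsilon,r)\subseteq\cY_\infty([0,1]).\label{conv}
\end{equation}

\textit{(ii) If $m=1$, then (\ref{conv}) fails for every $y_*$ and all $\epsilon,r>0$.}

\hd{Theorem 2.2} (the line). \textit{If $m\ge6$, there are a periodic function $y_*$ and constants $\epsilon,r>0$ such that}
\[
y_*+\cA(\R;\epsilon,r)\subseteq\cY_\infty(\R).
\]

Sections \ref{pL}--\ref{p2} of the supplement contain the proofs. The threshold in Theorem 2.1 has a short explanation. A solution of an entire equation can stop being analytic only where its state tends to infinity. A state in $\CC^2$ can do so along a whole circle. A state in $\CC$ cannot, because planar Brownian motion is recurrent.

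\hd{Implications on covering numbers.} Let $N_\infty(\delta,\cdot)$ be the covering number in the supremum metric. Balls of functions holomorphic near $[0,1]$ have $\log N_\infty$ of order $\log^2(1/\delta)$ \cite{KT}. Hence, for $m\ge2$ and small $\delta$,
\[
\log N_\infty\big(\delta,\cY_\infty([0,1])\big)\asymp\log^2(1/\delta).
\]
The lower bound holds for every $\beta$, since $\cY_\infty\subseteq\cY_\beta$.

\hd{Implications on pairs of solutions.} The function $\epsilon\exp(-e^{-x/r})$ belongs to $\cA(\R;\epsilon,r)$. For $m\ge6$, two distinct members of $\cY_\infty(\R)$ can therefore approach each other doubly exponentially fast as $x\to-\infty$. Despite Theorem 2.1(ii), a version of this behavior occurs for every order.

\hd{Theorem 2.3} (every order). \textit{For each $m\ge1$ there are $y_0,y_1\in\cY_\infty(\R)$ such that}
\[
y_1(x)-y_0(x)\asymp\exp\big(-\cosh\sqrt{|x|/2}\big)\qquad\textit{for all }x\le0.
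\]

The construction is in Section \ref{p3}. The solution $y_0$ is a cosine that solves a stable linear equation, and the equation for $y_1$ is a small perturbation of that one. Sensitive dependence on initial values plays no role.

\section{Forecasting from noisy measurements}

For $T\ge1$, the minimax risk of forecasting $y(T)$ from (\ref{model}) is
\[
\cR(T)=\inf_{\hat y}\ \sup_{y\in\cY_\beta([0,T])}\mathbb E\big[(\hat y-y(T))^2\big].
\]
The \emph{horizon} at tolerance $\delta$ is $T^*(\delta)=\sup\{T\ge1:\cR(T)\le\delta\}$. Recall that $\Lambda=\min\{\beta,\log n\}$.

\subsection{A benchmark from standard smooth functions}\label{bench}

We use one estimator throughout. Split $[0,1]$ into $\lfloor n^{1/3}\rfloor$ equal intervals, and let $\bar y$ be the average of the observations on each. Write $\|\cdot\|$ for the supremum norm on $[0,1]$. If $y$ is $C$-Lipschitz, bounding the largest squared noise average by the sum of all of them gives
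\begin{equation}
\mathbb E\|\bar y-y\|^2\le Cn^{-1/3}.\label{pilot}
\end{equation}
To \emph{project} $\bar y$ on a class of functions on $[0,T]$, fix a dense sequence in the class. Take its first member $\hat y$ for which $\|\hat y-\bar y\|$ is within $1/n$ of the infimum. The forecast is $\hat y(T)$.

Suppose that $y$ itself has derivatives of orders $0,\dots,\beta+1$ bounded by $\rho$, and project on this class. Lagrange interpolation at $k$ equally spaced points of $[0,1]$, where $2\le k\le\beta$, gives
\[
|\hat y(T)-y(T)|\le(2eT)^k\|\hat y-y\|+2\rho T^k/k!.
\]
Take $k=\min\{\beta,\lfloor\log n/(12\log\log n)\rfloor\}$ and $T=k/6$. The mean squared error is then at most $Cn^{-1/6}+C(e/6)^{2k}$. So, for large $\Lambda$, the horizon for the standard smooth class is at least of order $\min\{\beta,\log n/\log\log n\}\ge\Lambda/\log\Lambda$.

\subsection{The horizon for ODE solution classes}

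\textbf{Theorem 3.1.} \textit{Let $\beta\in\{0,1,\dots,\infty\}$ and $n$ be such that $\Lambda\ge C$.}

\textit{(i) For every $m\ge1$ and $T\ge1$, $\ \cR(T)\le C\exp(-\Lambda e^{-CT})$.}

\textit{(ii) If $m\ge6$, then $\cR(T)\ge c\exp\big(-(\log n)e^{-c(T-1)}\big)$ for every $T\ge1$.}

\textit{(iii) If $m\ge6$, then $\cR(T)\ge c$ for every $T\ge C\log\Lambda$.}

\textit{(iv) For every $m\ge1$, $\cR(T)\ge c$ for every $T\ge C(\log\Lambda)^2$.}

\medskip
We prove this in Section \ref{p4}. At $T=(2C)^{-1}\log\Lambda$, the bound in (i) equals $Ce^{-\sqrt\Lambda}$. Together with (iii) and (iv), this gives our answer to Question 2.

\hd{Corollary 3.1.} \textit{Fix $0<\delta<c$. For all sufficiently large $\Lambda$,}
\[
T^*(\delta)\asymp\log\Lambda\quad(m\ge6),\qquad\qquad\log\Lambda\precsim T^*(\delta)\precsim(\log\Lambda)^2\quad(1\le m\le5).
\]

For $m\ge6$ and $\beta=\infty$, parts (i) and (ii) place the risk between two powers of $n$ whose exponents decay exponentially in $T$. The estimator in (i) projects on a factorial class and makes no other use of the equation. For $m\ge6$, therefore, exploiting the equation more fully can lengthen the horizon by at most a constant factor.

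\hd{Remark.} When $\beta\le\log n$, the two solutions used to prove (iii) and (iv) coincide on $[0,1]$. The limits $\log\beta$ and $(\log\beta)^2$ thus apply even to noiseless data.

\section{Conclusion}

For nonautonomous equations of order at least two, the factorial bounds describe the size of the whole class $\cY_\infty([0,1])$, up to the constants in those bounds. From order six on, this remains true on the line, and it determines the forecasting horizon.

We have not determined the order of the horizon for $1\le m\le5$, and we do not claim that six is the least order for which Theorem 2.2 holds. Theorem 2.1(ii) shows that the argument for the sharp bound cannot extend to $m=1$. Our lower bounds let $f$ depend on $x$, and make no claim about autonomous equations.

\appendix
\part*{Supplementary materials}

\section{Proofs for the main results}

For a real function $\Phi$ on an open subset of $\CC^N$, let $\cL\Phi=\sum\partial_j\bar\partial_k\Phi\,d\zeta_j\,d\bar\zeta_k$ be its Levi form, viewed as a Hermitian form. We abbreviate plurisubharmonic to psh. We fix the following functions.
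\begin{itemize}
\item $\theta(\sigma)=\log\sigma+1-\sigma$ for $0\le\sigma\le1$, and $\theta(\sigma)=0$ for $1\le\sigma\le\infty$. This function is nonpositive and locally $C^{1,1}$ on $(0,\infty)$. It differs from $\log\min\{\sigma,1\}$ by at most $1$.
\item $\chi$ is a smooth cutoff, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty]$.
\item $\psi(w,W)=\jb W^{4/5}(1+\jb w^{1/10})$ on $\CC\times\CC^2$.
\item $s$ is an entire function whose Fourier transform $\hat s(\omega)=\int s(x)e^{-i\omega x}dx$ lies in $C_c^\infty(-1,1)$ and satisfies $\sum_{k\in\mathbb Z}\hat s(\omega-k)=1$.
\end{itemize}
Integration by parts and Poisson summation give
\begin{equation}
|s(z)|\le C\jb z^{-5}e^{|\Im z|},\qquad\sum_{j\in\mathbb Z}s(z-j)=1\qquad(z\in\CC).\label{s}
\end{equation}

\subsection{Lemma 2.1}\label{pL}

We use Cauchy's existence theorem \cite{Hil} in the following form. Suppose that $|Y|_\infty\le B$, and that $f$ is holomorphic and bounded by $B$ on the polydisc of radius $1/2$ about $(x_0,Y)$. Then the solution of (\ref{ode}) with $Jy(x_0)=Y$ is holomorphic on a disc about $x_0$ whose radius depends only on $B$ and $m$. On that disc, $(x,Jy(x))$ stays in the polydisc.

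\hd{Proof.} By Taylor's theorem, each $f\in\cF_\infty(I)$ extends to an entire function. The extension satisfies
\begin{equation}
|D^pf(\zeta+\zeta')|\le\rho\,e^{|\zeta'|_1}\qquad\text{for all }p,\ \zeta\in I\times Q,\ \zeta'\in\CC^{m+1}.\label{entire}
\end{equation}
Apply the existence theorem at each point of $I$, and then Cauchy's estimates. $\square$

\subsection{Theorem 2.1}\label{p1}

\textbf{Proof of (i).} Take $M\ge m$ as in Lemma B.1. On the unit disc, let
\[
u=u_*+v,\qquad u_*(z)=\sum_{j\ge1}M^{5j/2}z^{M^j},\qquad b(z)=1-|z|^2.
\]
Here $v$ is any holomorphic function on $|z|<2$ that is bounded by $1$ and real on the real axis. No constant below depends on $v$.

We have $u_*(z)=\ell_{5/2}(-\log z)$ and $zu_*'(z)=\ell_{7/2}(-\log z)$. By Lemma B.1 and Cauchy's estimates, $|u^{(k)}|\le Cb^{-5/2-k}$ for $k\le m+1$, and $\varphi=u$ satisfies the hypotheses of Lemma B.2. Let $\Sigma(x,W)$ be the function defined there, and put $\Sigma=\infty$ for $|x|\ge1$. By (\ref{size}), the tube $\{\Sigma\le1\}$ is closed in $\CC^3$. So is the curve
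\[
\Gamma=\{\Sigma=0\}=\{(z,u(z),u'(z)):|z|<1\}.
\]

Set $\Theta=\theta(\Sigma)$ and $G=\chi(\Sigma)u^{(m)}(x)$, both extended by zero off the tube. By (\ref{levi}) with $t=0$ and by (\ref{weight}), the function $K\psi(x,W)+2\Theta$ is psh for a large constant $K$. The function $G$ is smooth, is supported in $|x|<1$, and satisfies $|G|+|\bar\partial G|\le C\jb W^C$. On the support of $\bar\partial G$ we have $\Sigma\ge1/4$, so $\Theta\ge-C$ there. Hence Lemma B.3 applies with $\Psi=K\psi$ and $\mathcal I\le C$. It gives an entire function $F$ with
\[
F(z,u(z),u'(z))=u^{(m)}(z),\qquad|F(\zeta)|\le C\exp(C|\zeta|^{9/10}).
\]

Use Cauchy's estimates with radii $\max\{p_i,1\}$, and recall that $k!/k^k\le2^{1-k}$. On $[0,1]\times[-\oC,\oC]^2$ this gives
\begin{equation}
|D^pF|\le C2^{-[p]}\exp(C[p]^{9/10})\le C\qquad\text{for every }p.\label{cauchy}
\end{equation}
For $R\ge m$, the function $y(x)=R^{m-1}u(x/R)$ solves (\ref{ode}) on $[0,1]$ with
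\[
f(x,Y_0,\dots,Y_{m-1})=R^{-1}\Re F\big(x/R,\ R^{1-m}Y_0,\ R^{2-m}Y_1\big).
\]
Since $m\ge2$, every partial derivative of $f$ is bounded by $C/R$ on $[0,1]\times Q$.

Let $y_*(x)=R^{m-1}u_*(x/R)$. As $u_*$ vanishes to order at least $m$ at $0$, we have $|Jy_*|_\infty\le C/R$ on $[0,1]$. Fix $R$ so that $C/R\le\min\{\rho,\oC/2\}$ in both bounds. Put $r=4R$ and $\epsilon=\min\{1,\oC\}/2$. If $h\in\cA([0,1];\epsilon,r)$, then $|Jh|_\infty\le\oC/2$, and $v(z)=R^{1-m}h(Rz)$ is an admissible choice above. For this choice $y=y_*+h$, which proves (\ref{conv}). $\square$

\hd{Proof of (ii).} We first show that a germ at $0$ solving $y'=f(x,y)$, with $f$ entire, continues analytically along almost every path of a planar Brownian motion $(X_t)$ started at $0$. Continuation results of this kind go back to Painlev\'e and Julia \cite{Hil,Jul}, and the Brownian method is that of \cite{Dav}.

Let $\tau$ be the first time at which continuation fails, and let $y_t$ be the continued value at $X_t$ for $t<\tau$. If $\tau<\infty$, then $|y_t|\to\infty$ as $t\uparrow\tau$. Otherwise the existence theorem would give discs of a fixed radius along a sequence $t_k\uparrow\tau$, and the solution would continue past $\tau$.

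On the other hand, $y_t$ is locally a holomorphic function of $X_t$. So it is a conformal local martingale on $[0,\tau)$, and hence a time change of a planar Brownian motion \cite[Chapter V]{RY}. If the new clock stays bounded, then $y_t$ converges in $\CC$. If not, recurrence prevents $|y_t|\to\infty$. Thus $\tau=\infty$ almost surely.

Now suppose that (\ref{conv}) holds with $m=1$, and let
\[
h(x)=\epsilon\sum_{j\ge1}2^{-j}\Big(\frac{x}{r+1}\Big)^{j!}\in\cA([0,1];\epsilon,r).
\]
By (\ref{entire}), both $y_*$ and $y_*+h$ solve entire equations. So $h$ continues along almost every Brownian path, and these paths reach the circle $|x|=r+1$. By Hadamard's gap theorem, that circle is a natural boundary of $h$. This is a contradiction. $\square$

\subsection{Theorem 2.2}\label{p2}

The previous weight $\psi(x,W)$ is unbounded along the real $x$ axis, so it cannot be used here. We arrange that the value of the solution is itself a local coordinate near the natural boundary. That value then takes the place of $x$ in the weight.

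\hd{Proof. Step 1: the curve.} Let $A\ge20$ and $b(z)=A-|\Im z|$. On the strip $\{b>0\}$, define
\[
u(z)=2e^{-A}\cos z+\kappa\big[\ell_{-3/2}(A-iz)+\ell_{-3/2}(A+iz)\big]+v(z).
\]
Here $\kappa$ is a small constant, and $v$ is any holomorphic function on $|\Im z|<A+1$ that is bounded by $e^{-A}$ and real on $\R$. Then $u$ is real on $\R$. \emph{No constant in Steps 1--4 depends on $A$ or $v$.} By Lemma B.1, $|u|\le C$, and for $k\le m+1$,
\begin{equation}
|u^{(k)}|\le Ce^{-b}\quad\text{if }b\ge1,\qquad\qquad|u^{(k)}|\le Cb^{3/2-k}\quad\text{if }0<b<9,\ k\ge2.\label{ub}
\end{equation}

Call the two components of $\{0<b<9\}$ the edges. On the lower edge,
\[
u^{(4)}=\kappa\,\ell_{5/2}(A-iz)+O(1),\qquad u^{(5)}=i\kappa\,\ell_{7/2}(A-iz)+O(1).
\]
So $\varphi=u^{(4)}$ satisfies the hypotheses of Lemma B.2 there. Also $u=e^{-A+iz}(1+e(z))$ on that edge, with $|e|+|e'|\le C(\kappa+e^{-A})$. Fix $\kappa$ small and require $A\ge C$. Then $u=e^{-A+i\vartheta(z)}$, where $|\vartheta-z|+|\vartheta'-1|\le1/10$. The edge is convex, so $\vartheta$ is injective on it. Consequently
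\begin{equation}
|u'|\ge c,\qquad u(z)\ne u(z')\quad\text{whenever }0<|z-z'|<4.\label{inj}
\end{equation}
By reflection, the same conclusions hold on the upper edge. Put $V=(u^{(4)},u^{(5)})$ and
\[
\Gamma=\{(z,u(z),V(z)):b(z)>0\}\subset\CC^4.
\]
This curve is closed, because $|V|\to\infty$ as $b\to0$. We write the points of $\CC^4$ as $(x,w,W)$.

\hd{Step 2: two tubes.} On the middle region $O_0=\{b(x)>1\}$, let
\[
\sigma_0=|w-u(x)|^2+|W-V(x)|^2,\qquad\Theta_0=\theta(\sigma_0),\qquad G_0=\chi(\sigma_0)u^{(m)}(x).
\]
On $\{\sigma_0<1\}$ we have $|w|+|W|\le C$. Since $\log\sigma_0$ is psh, (\ref{ub}) gives there
\begin{equation}
\cL\Theta_0\ge-\cL\sigma_0\ge-C\big(e^{-2b(x)}|dx|^2+|dw|^2+|dW|^2\big).\label{L0}
\end{equation}

Next, let $U$ be the set of points $(x,u(z),W)$ such that $z$ lies in an edge and $|x-z|<2$. By (\ref{inj}), $U$ is open and $z$ is a well-defined holomorphic function on $U$. The key point is that $|dz|\le C|dw|$. On $U$, let
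\[
\sigma_1=|x-z|^2+\Sigma(z,W),\qquad\Theta_1=\theta(\sigma_1),\qquad G_1=\chi(\sigma_1)u^{(m)}(z),
\]
with $\Sigma$ from Lemma B.2. Off $U$, put $\sigma_1=\infty$ and $\Theta_1=G_1=0$.

We use these functions only on $O_1=\{b(x)<7\}$. On $\{\sigma_1\le1\}\cap O_1$ we have $|x-z|\le1$ and, by (\ref{size}), $c\jb W^{-2/5}\le b(z)\le8$. So this set is closed in $O_1$, and the extension by zero creates no singularity. On it we also have $|w|\le C$ and $-1\le b(x)<7$. By (\ref{levi}) with $t=x-z$,
\begin{equation}
\cL\Theta_1\ge-C\big(|dx|^2+\jb W^{4/5}|dw|^2+\jb W^{-6/5}|dW|^2\big)\qquad\text{where }0<\sigma_1<1.\label{L1}
\end{equation}

\hd{Step 3: gluing.} Suppose $2\le b(x)\le6$. If $\sigma_1\le1$, then $b\ge1$ on the segment from $x$ to $z$, and (\ref{ub}) gives $\sigma_0\le C\sigma_1$. If $\sigma_0\le c$, then (\ref{inj}) and the inverse function theorem give $w=u(z)$ with $|z-x|\le C|w-u(x)|$. In that case $\sigma_1\le C\sigma_0$. Hence $\min\{\sigma_0,1\}\asymp\min\{\sigma_1,1\}$ in this region, and off $\Gamma$
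\begin{equation}
|\Theta_0-\Theta_1|\le C_1,\qquad|G_0-G_1|^2\le C\min\{\sigma_0,1\}.\label{over}
\end{equation}

Let $\eta\in[0,1]$ be a fixed smooth function of $b(x)$, equal to $0$ for $b\le3$ and to $1$ for $b\ge5$. For $2<b(x)<6$, set
\[
\Theta=\max\{\Theta_0-C_1(1-\eta),\ \Theta_1-C_1\eta\},\qquad G=\eta G_0+(1-\eta)G_1.
\]
By (\ref{over}), these agree with $\Theta_1,G_1$ for $b\le3$ and with $\Theta_0,G_0$ for $b\ge5$. We extend them to $\CC^4$ accordingly. Then $\Theta\le0$, and $\Theta$ has the singularity along $\Gamma$ required in Lemma B.3. The function $G$ is smooth and equals $u^{(m)}(x)$ on $\Gamma$.

Define
\[
\nu(t)=\log(1+e^{t-A})+\log(1+e^{-t-A}).
\]
Then $0\le\nu(t)\le2+|t|$ and $\nu''(\Im x)\ge e^{-|b(x)|}/4$. The form $\cL\eta$ is bounded by $C|dx|^2$ and is supported in $3\le b(x)\le5$. Let $\Psi_0=K\nu(\Im x)+K\psi(w,W)$. By (\ref{L0}), (\ref{L1}) and (\ref{weight}), for a large constant $K$ the functions
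\[
\Psi_0+3\Theta_0-3C_1(1-\eta)\quad\text{and}\quad\Psi_0+3\Theta_1-3C_1\eta
\]
are psh on $O_0$ and $O_1$ respectively. A maximum of psh functions is psh, so $\Psi_0+3\Theta$ is psh on $\CC^4$.

\hd{Step 4: extension.} For $j\in\mathbb Z$, apply Lemma B.3 with $\Psi=\Psi_0+\log\jb{x-j}^2$ and center $(j,0,0)$. To see that $\mathcal I\le C$, write
\[
\bar\partial G=\eta\,\bar\partial G_0+(1-\eta)\,\bar\partial G_1+(G_0-G_1)\,\bar\partial\eta.
\]
We have $\Theta\ge-C$ on the supports of the first two terms. The factor $\jb{x-j}^{-2}$ takes care of integration in $\Re x$. The remaining variables are handled as follows.
\begin{itemize}
\item $|G_0|+|\bar\partial G_0|\le Ce^{-b(x)}$, and $(w,W)$ is bounded on the support.
\item $|G_1|+|\bar\partial G_1|\le C\jb W^C$, and $w$ and $b(x)$ are bounded on the support. The factor $e^{-K\psi}$ makes the integral in $W$ finite.
\item By (\ref{over}), the third term contributes at most $C\min\{\sigma_0,1\}^{-2}$, on a set where $w$, $W$ and $b(x)$ are bounded. For fixed $x$ this is a singularity $|\cdot|^{-4}$ in $\R^6$, which is integrable.
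\end{itemize}
We obtain entire functions $F_j$, equal to $u^{(m)}(x)$ on $\Gamma$, with
\[
|F_j|\le C\jb{x-j}^3\exp\big(C|\Im x|+C|(w,W)|^{9/10}\big).
\]
By (\ref{s}), $F=\sum_js(x-j)F_j$ is entire and satisfies
\[
F(z,u(z),V(z))=u^{(m)}(z),\qquad|F|\le C\exp\big(C|\Im x|+C|(w,W)|^{9/10}\big).
\]
As in (\ref{cauchy}), $|D^pF|\le Ce^{Cp_0}$ on $\R\times[-\oC,\oC]^3$, where $p_0$ is the number of derivatives in $x$.

\hd{Step 5: scaling.} The function $y(x)=R^{m-1}u(x/R)$ solves (\ref{ode}) on $\R$ with
\[
f(x,Y_0,\dots,Y_{m-1})=R^{-1}\Re F\big(x/R,\ R^{1-m}Y_0,\ R^{5-m}Y_4,\ R^{6-m}Y_5\big).
\]
Since $m\ge6$, we have $f\in\cF_\infty(\R)$ once $R$ exceeds a constant that does not depend on $A$. Fix such an $R$. By (\ref{ub}), $|Jy|_\infty\le CR^{m-1}e^{-A}$ on $\R$. Now fix $A$ so large that this is at most $\oC$. Then $y\in\cY_\infty(\R)$.

Let $y_*$ correspond to $v=0$; it has period $2\pi R$. Put $r=2R(A+1)$ and $\epsilon=e^{-A}/2$. For $h\in\cA(\R;\epsilon,r)$, the choice $v(z)=R^{1-m}h(Rz)$ is admissible and gives $y=y_*+h$. $\square$

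\subsection{Theorem 2.3}\label{p3}

\textbf{Proof. Step 1: the first equation.} Let
\[
\mathcal P=\Big(\frac d{dx}+\gamma\Big)^m=\frac{d^m}{dx^m}+\sum_{i<m}\gamma_i\frac{d^i}{dx^i},\qquad y_0(x)=a\cos(x/2).
\]
Then $y_0$ solves (\ref{ode}) with $f_0(x,Y)=(\mathcal Py_0)(x)-\sum_{i<m}\gamma_iY_i$. Fix $\gamma,a>0$ so small that $|Jy_0|_\infty\le\oC/2$ and all partial derivatives of $f_0$ are bounded by $\rho/2$ on $\R\times Q$.

\hd{Step 2: the target.} Let $E(z)=\exp(-\cos\sqrt z)$, which is entire. If $\sqrt z=\alpha_1+i\alpha_2$, then $\Re\cos\sqrt z=\cos\alpha_1\cosh\alpha_2$ and $\Im z=2\alpha_1\alpha_2$. This real part can be negative only if $|\alpha_1|>\pi/2$, and then $|\alpha_2|\le|\Im z|/\pi$. Therefore $|E(z)|\le\exp(e^{|\Im z|/\pi})$. Put $h_0(x)=E(x/2)$ and $H(z)=(\mathcal Ph_0)(2z)$. By Cauchy's estimates,
\[
|H(z)|\le C\exp\big(2e^{|\Im z|/\pi}\big).
\]

\hd{Step 3: trading frequencies for powers of $y$.} For $k\in\mathbb Z$ and real $z$, let
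\[
H_k(z)=\int_\R s(z-t)e^{-ikt}H(t)\,dt.
\]
This function has spectrum in $[-1,1]$. For $k\ne0$, move the contour to $\Im t=-\pi\operatorname{sgn}(k)\log|k|$. By (\ref{s}),
\[
\sup_\R|H_k|\le C|k|^\pi e^{2|k|}|k|^{-\pi|k|}\le C(|k|!)^{-3}.
\]
The translates of $\hat s$ sum to one. So $\sum_ke^{ikz}H_k(z)=H(z)$ on $\R$, first as tempered distributions and then uniformly.

Let $\mathsf T_k,\mathsf U_k$ be the Chebyshev polynomials, with $\mathsf U_{-1}=0$. Define
\[
G(z,w)=\sum_{k\in\mathbb Z}H_k(z)\big[\mathsf T_{|k|}(w)+i\operatorname{sgn}(k)\sin z\;\mathsf U_{|k|-1}(w)\big].
\]
The bracket equals $e^{ikz}$ at $w=\cos z$, so $G(z,\cos z)=H(z)$. Both $|\mathsf T_k(w)|$ and $|\mathsf U_k(w)|$ are at most $(1+2|w|)^k$. Hence $|G(z,w)|\le C\exp(C|w|^{1/3})$ for real $z$ and complex $w$.

As a function of $z$, $G$ has spectrum in $[-2,2]$. By Bernstein's inequality, each derivative in $z$ costs at most a factor $2$. Derivatives in $w$ are bounded as in (\ref{cauchy}). Thus $g(x,Y_0)=\Re G(x/2,Y_0/a)$ satisfies
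\[
g(x,y_0(x))=(\mathcal Ph_0)(x),\qquad|D^pg|\le C\ \text{ on }\R\times[-\oC,\oC]\text{ for all }p.
\]

\hd{Step 4: the second equation.} Let $\mathsf K(x)=x^{m-1}e^{-\gamma x}1_{\{x>0\}}/(m-1)!$, the causal fundamental solution of $\mathcal P$. For small $\lambda>0$, the map
\[
h\mapsto\lambda\,\mathsf K*g(\cdot,y_0+h)
\]
is a contraction on the continuous functions with $\sup_\R|h|\le\oC/2$. Its fixed point satisfies $\mathcal Ph=\lambda g(\cdot,y_0+h)$ and $|Jh|_\infty\le C\lambda$. So $y_1=y_0+h$ solves (\ref{ode}) with $f_0+\lambda g$, and $y_1\in\cY_\infty(\R)$ for small $\lambda$.

Each derivative of $h_0$ is bounded on $\R$, so $\mathsf K*\mathcal Ph_0=h_0$. Therefore
\[
|h(x)-\lambda h_0(x)|\le C\lambda\sup_{t\le x}|h(t)|.
\]
Fix $\lambda$ so that also $C\lambda\le1/4$. On $(-\infty,0]$ the function $h_0(x)=\exp(-\cosh\sqrt{|x|/2})$ is increasing. It follows that $\sup_{t\le x}|h(t)|\le\frac43\lambda h_0(x)$ there, and then that $\frac23\lambda h_0\le h\le\frac43\lambda h_0$. $\square$

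\subsection{Theorem 3.1}\label{p4}

\textbf{Proof. Claim (i).} We always have $\cR(T)\le\oC^2$. So we may assume $\Lambda\ge e^{C_2T}$ for a large constant $C_2$.

Let $y\in\cY_\beta([0,T])$ solve (\ref{ode}) with $f$. Let $P$ be the Taylor polynomial of $f$ at the origin, of degree $k=\lfloor\Lambda\rfloor$. Put $L=T+m\oC$. On $[0,T]\times Q$,
\[
|D^p(f-P)|\le\rho\,\frac{L^{k+1-[p]}}{(k+1-[p])!}\qquad([p]\le k).
\]
Since $L\precsim\log\Lambda$, this gives $|f-P|\le e^{-2\Lambda}$. Expand $P$ about any point of $[0,T]\times Q$. On the unit polydisc about that point,
\[
|P|\le\rho\,e^{m+1}+\rho\,\frac{(L+m+1)^{k+1}}{(k+1)!}\le\rho\,e^{m+1}+1.
\]
In particular, $P$ is $C$-Lipschitz on the polydisc of radius $1/2$.

Let $\tilde y$ solve (\ref{ode}) with $P$ in place of $f$, and with $J\tilde y(0)=Jy(0)$. By Gronwall's inequality, $\tilde y$ exists on $[0,T]$ and $|J\tilde y-Jy|_\infty\le e^{CT-2\Lambda}\le e^{-\Lambda}$. The existence theorem of Section \ref{pL} then gives $\tilde y\in\cA([0,T];C,c)$.

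Let $\hat y$ be the projection of $\bar y$ on this class, as in Section \ref{bench}. The function $y$ is $C$-Lipschitz, so (\ref{pilot}) gives $\mathbb E\|\hat y-\tilde y\|^2\le Ce^{-\Lambda/3}$. By Lemma B.4 and Jensen's inequality,
\[
\mathbb E|\hat y(T)-\tilde y(T)|^2\le C\exp(-\Lambda e^{-CT}/3).
\]
Adding the error $|\tilde y(T)-y(T)|\le e^{-\Lambda}$ and enlarging $C$ proves the claim.

\hd{Claim (ii).} Suppose that $y_0,y_1\in\cY_\beta([0,T])$ differ by at most $n^{-1/2}$ on $[0,1]$. The Kullback--Leibler divergence between the two laws of the data is at most $1/2$. By Pinsker's inequality, so is their total variation distance. The two-point argument gives
\begin{equation}
\cR(T)\ge\tfrac18\big(y_1(T)-y_0(T)\big)^2.\label{lecam}
\end{equation}
Take $y_*,\epsilon,r$ from Theorem 2.2, where $\epsilon\le1$, and let
\[
h(x)=\epsilon\exp\big(-\tfrac12(\log n)e^{-(x-1)/r}\big).
\]
On $|\Im x|\le r$ we have $|h|\le\epsilon$, so $h\in\cA(\R;\epsilon,r)$. Also $|h|\le n^{-1/2}$ on $[0,1]$. Apply (\ref{lecam}) to $y_*$ and $y_*+h$.

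\hd{Claims (iii) and (iv).} For (iii), use Theorem 2.2 with $h(x)=\epsilon\exp(-e^{-x/r})$. For (iv), use Theorem 2.3. In both cases replace $(\rho,\oC)$ by $(\frac12\rho e^{-m\oC},\frac12\oC)$. We get solutions $y_0,y_1$ on $\R$ with states in $Q/2$. By (\ref{entire}), their right-hand sides $f_0,f_1$ have all partial derivatives bounded by $\rho/2$ on $\R\times Q$. The difference $h=y_1-y_0$ satisfies
\[
h(0)\ge c,\qquad|h|\le e^{-\Lambda^2}\ \text{ on }(-\infty,-S],
\]
where $S=C\log\Lambda$ for (iii) and $S=C(\log\Lambda)^2$ for (iv).

Let $T\ge S+2$. Translate time so that the forecast is for time $0$. The data then come from $[-T,1-T]\subset(-\infty,-S-1]$. If $\Lambda=\log n$, then $e^{-\Lambda^2}\le n^{-1/2}$, and (\ref{lecam}) finishes the proof.

Suppose that $\Lambda=\beta$. Consider the residual
\[
q(x)=y_0^{(m)}(x)-f_1(x,Jy_0(x))=-h^{(m)}(x)+f_1(x,Jy_1(x))-f_1(x,Jy_0(x)).
\]
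By Lemma 2.1, $y_0$ and $y_1$ are holomorphic and bounded on a strip about $\R$. Lemma B.4, applied to unit intervals, gives $|h|\le Ce^{-c\Lambda^2}$ within distance $c$ of $(-\infty,-S]$. By Cauchy's estimates and (\ref{entire}), the same kind of bound holds for $q$ on a smaller neighborhood. Hence $|q^{(k)}|\le C^{k+1}k!\,e^{-c\Lambda^2}$ on $(-\infty,-S]$.

Let $\chi_S$ be a translate of a fixed Gevrey cutoff. It equals $1$ on $(-\infty,-S-1]$, equals $0$ on $[-S,\infty)$, and satisfies $|\chi_S^{(k)}|\le C^{k+1}(k!)^2$. For $k\le\beta+1$ and large $\Lambda$,
\[
|(\chi_Sq)^{(k)}|\le C^{k+1}(k!)^2e^{-c\Lambda^2}\le\rho/2.
\]
So $f_2=f_1+\chi_Sq$ belongs to $\cF_\beta(\R)$.

The function $y_0$ solves (\ref{ode}) with $f_2$ up to time $-S-1$. Let $y_2$ be its continuation as a solution of that equation. By Gronwall's inequality, $|Jy_2-Jy_1|_\infty\le Ce^{CS-c\Lambda^2}$ on $[-S-1,0]$, for as long as $Jy_2\in Q$. For large $\Lambda$ this bound is below $\min\{\oC,h(0)\}/2$. Thus $y_2\in\cY_\beta([-T,0])$ and $y_2(0)-y_0(0)\ge h(0)/2$. Since $y_2=y_0$ on the observation window, (\ref{lecam}) applies. $\square$

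\section{Supporting lemmas and proofs}

For an integer $M\ge4$, a real number $a$, and $b=\Re w>0$, let
\[
\ell_a(w)=\sum_{j\ge1}M^{aj}e^{-M^jw},\qquad\text{so that}\quad\ell_a'=-\ell_{a+1}.
\]
\textbf{Lemma B.1} (gap series). \textit{With constants depending on $a$ and $M$, we have $|\ell_a|\le Ce^{-b}$ if $a<0$ or $b\ge1$, and $|\ell_a|\le Cb^{-a}$ if $a>0$. If $M$ is fixed and large enough, then}
\[
b^{5/2}|\ell_{5/2}(w)|+b^{7/2}|\ell_{7/2}(w)|\ge c\qquad\textit{whenever }0<b\le1/M.
\]
\textbf{Proof.} The first bound is immediate. Put $\lambda_j=M^jb$. For $a>0$, the sum $\sum_j\lambda_j^ae^{-\lambda_j}$ is bounded uniformly in $b$, which gives the second bound.

Now let $a=5/2$, and choose $i\ge1$ with $1/M<\lambda_i\le1$. We have
\[
b^a\big(\lambda_{i+1}\ell_a-b\,\ell_{a+1}\big)=\sum_{j\ge1}\lambda_j^a(\lambda_{i+1}-\lambda_j)e^{-M^jw}.
\]
Put $\mu=\lambda_i^a\lambda_{i+1}\ge M^{-a}$. The term $j=i+1$ vanishes. The term $j=i$ has modulus at least $\mu(1-1/M)/e\ge\mu/4$. The terms $j<i$ total at most $\mu/(M^a-1)$. For $j\ge i+2$ we have $\lambda_j>M^{j-i-1}\ge a+1$, so these terms total at most
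\[
\sum_{k\ge1}M^{k(a+1)}e^{-M^k}=o(M^{-a})\qquad(M\to\infty).
\]
For large $M$, the whole sum therefore has modulus at least $M^{-a}/8$. Since $\lambda_{i+1}\le M$, the claim follows. $\square$

\hd{Lemma B.2} (a tube and a weight). \textit{Let $\Omega$ be either the unit disc, with $b=1-|z|^2$, or a horizontal strip of width $9$, with $b$ the distance to one chosen boundary line. Let $\varphi$ be holomorphic on $\Omega$, and let $0<c_0\le1$. Suppose that}
\[
|\varphi^{(k)}|\le Cb^{-5/2-k}\quad(k=0,1,2),\qquad b^{5/2}|\varphi|+b^{7/2}|\varphi'|\ge3c_0\quad\textit{where }b\le c_0.
\]
\textit{For $(t,z,W)\in\CC\times\Omega\times\CC^2$, put}
\[
\Sigma(z,W)=c_0^{-2}\big(b(z)^5|W_1-\varphi(z)|^2+b(z)^7|W_2-\varphi'(z)|^2\big),\qquad\sigma=|t|^2+\Sigma.
\]
\textit{The following bounds hold with constants depending only on those in the hypotheses. Where $\sigma\le1$,}
\begin{equation}
c\,b^{-5/2}\le\jb W\le Cb^{-7/2},\qquad|\nabla\sigma|\le C\jb W.\label{size}
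\end{equation}
\textit{Where $0<\sigma<1$,}
\begin{equation}
\cL\,\theta(\sigma)\ge-C\big(|dt|^2+\jb W^{4/5}|dz|^2+\jb W^{-6/5}|dW|^2\big).\label{levi}
\end{equation}
\textit{Moreover, $\psi$ is psh, $\psi\le2\jb{(w,W)}^{9/10}$, and for bounded $w$,}
\begin{equation}
\cL\psi\ge c\big(\jb W^{4/5}|dw|^2+\jb W^{-6/5}|dW|^2\big).\label{weight}
\end{equation}
\textbf{Proof.} Suppose $\sigma\le1$. Then $b^{5/2}|W_1|+b^{7/2}|W_2|$ is at most $C$, and it is at least $c_0$ where $b\le c_0$. This gives the bounds on $\jb W$. Direct differentiation gives $|\nabla\sigma|\le C/b\le C\jb W$.

Write $\sigma=\sum_{i=0}^2e^{q_i}|t_i|^2$, where $t_0=t$, $t_1=W_1-\varphi$, $t_2=W_2-\varphi'$ and $q_0=0$. The functions $q_1,q_2$ differ by constants from $5\log b$ and $7\log b$. Hence $|\partial q_i|^2+|\cL q_i|\le Cb^{-2}|dz|^2$. Convexity of the logarithm of a sum of exponentials gives $\cL\log\sigma\ge-\sum_i|\cL q_i|$. Also
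\[
\cL\big(e^{q_i}|t_i|^2\big)=e^{q_i}|dt_i+t_i\partial q_i|^2+e^{q_i}|t_i|^2\cL q_i\le2e^{q_i}|dt_i|^2+2|\partial q_i|^2+|\cL q_i|.
\]
Using the bounds on $\varphi'$ and $\varphi''$, we obtain
\[
\cL\,\theta(\sigma)\ge-C\big(|dt|^2+b^{-2}|dz|^2+b^5|dW|^2\big).
\]
By (\ref{size}), $b^{-2}\le C\jb W^{4/5}$ and $b^5\le C\jb W^{-10/7}\le C\jb W^{-6/5}$. This proves (\ref{levi}).

Finally, let $q=\log\jb W^2$. It is psh and satisfies $\cL q+|\partial q|^2=\jb W^{-2}|dW|^2$. Therefore
\[
\cL\,e^{2q/5}\ge\tfrac4{25}\jb W^{-6/5}|dW|^2.
\]
The other term of $\psi$ is $e^\Phi$, where $\Phi=\frac25q+\frac1{20}\log\jb w^2$. It satisfies
\[
\cL\,e^\Phi\ge e^\Phi\cL\Phi\ge\tfrac1{20}\jb W^{4/5}\jb w^{-4}|dw|^2.
\]
Adding the two bounds proves that $\psi$ is psh and gives (\ref{weight}). $\square$

\hd{Remark.} Off $\{\sigma=0\}$, the function $\theta(\sigma)$ is locally $C^{1,1}$, and its Levi form vanishes almost everywhere on $\{\sigma\ge1\}$. At $\{\sigma=0\}$ it tends to $-\infty$. To check that its sum with a smooth psh function is psh, it is therefore enough to compare Levi forms on $\{0<\sigma<1\}$. This is how (\ref{levi}), (\ref{L0}) and (\ref{L1}) are used.

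\hd{Lemma B.3} (extension). \textit{Let $\Gamma\subset\CC^{k+1}$ be a smooth complex curve, with $k\in\{2,3\}$. Let $\Psi$ be continuous, let $\Theta\le0$, and suppose that $\Psi+k\Theta$ is psh. Suppose that $\Theta\le\log\operatorname{dist}(\cdot,\Gamma)^2+O(1)$ near each point of $\Gamma$. Let $G$ be smooth, with}
\[
\mathcal I=\int\big(|G|^2+|\bar\partial G|^2e^{-k\Theta}\big)e^{-\Psi}<\infty.
\]
\textit{Then for each center $\zeta_0$ there is an entire function $F$, equal to $G$ on $\Gamma$, such that}
\[
|F(\zeta)|^2\le C\,\mathcal I\,\jb{\zeta-\zeta_0}^4\sup_{|\zeta'-\zeta|\le1}e^{\Psi(\zeta')}.
\]
\textbf{Proof.} H\"ormander's theorem \cite[Theorem 4.4.2]{Hor} says the following. If $\Phi$ is psh on $\CC^N$ and $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\Phi}<\infty$, then $\bar\partial v=\omega$ has a solution with
\[
\int|v|^2e^{-\Phi}\jb{\zeta-\zeta_0}^{-4}\le\int|\omega|^2e^{-\Phi}.
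\]
Take $\Phi=\Psi+k\Theta$ and $\omega=\bar\partial G$. Then $F=G-v$ is entire, so $v$ is continuous. The curve $\Gamma$ has real codimension $2k$, so $e^{-k\Theta}$ is not integrable near any of its points. Hence $v=0$ on $\Gamma$. Since $\Theta\le0$, we have $\int|F|^2e^{-\Psi}\jb{\zeta-\zeta_0}^{-4}\le2\mathcal I$. The mean value inequality on unit balls gives the stated bound. $\square$

\medskip
The last lemma is standard; see \cite{Tre} for a sharp version in a half-strip.

\hd{Lemma B.4} (propagation of smallness). \textit{Let $T\ge1$. Let $h$ be holomorphic and bounded by $B$ on the $r$-neighborhood of $[0,T]$. Within distance $r/2$ of $[0,T]$,}
\[
|h|\le B\big(\|h\|/B\big)^{\exp(-CT)},
\]
\textit{where $\|h\|=\sup_{[0,1]}|h|$ and $C$ depends only on $r$.}

\hd{Proof.} Let $\omega$ be the harmonic measure of $[0,1]$ in the neighborhood slit along $[0,1]$. The two-constants theorem gives $|h|\le B(\|h\|/B)^\omega$. By comparison with the case $T=1$, $\omega\ge c(r)$ within distance $3r/4$ of $[0,1]$. Every other point in question is reached from this set by a chain of $O(T/r+1)$ discs of radius $r/8$ whose doubles lie in the slit domain. Harnack's inequality then gives $\omega\ge e^{-CT}$. $\square$

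\end{document}
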